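# One Preview per Slot Gives Bounded Regret in Sequential Access to Independent Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—A user who must learn a sensing order and an access rule suffers worst-case regret of order at least $\sqrt L$ in $L$ slots. We show that this growth disappears if the user sees, free of charge, the current state of one channel at the start of each slot. The benchmark knows all channel statistics but has no such preview. We assume bounded rewards and $N$ independent channels whose states are i.i.d. over slots.

The result holds for every decision problem with a known reward function and finitely many channel states. With $d$ states per channel and $m$ channels observed per slot, a policy using exact offline optimization has regret $O(N^3d/m)$ at every horizon. For $N\ge16$, $d\ge3$ and long horizons, this order is optimal in the worst case over such problems. For sequential sensing, probing and accessing with sensing cost $\beta>0$, a second policy has regret $O(N^2/\beta)$ under arbitrary bounded fading laws.

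**Index Terms**—Opportunistic spectrum access, sequential sensing, online learning, diversity exploitation, bounded regret.

## I. INTRODUCTION

A secondary user can draw on two kinds of knowledge. Channel statistics tell it where good opportunities tend to occur, and instantaneous observations tell it where they are now. Sequential sensing, probing and accessing (s-SPA) uses both. The statistics determine a sensing order and access thresholds, and the observations determine when to stop.

Yang *et al.* [1] studied s-SPA with unknown statistics as a double tradeoff between exploration and exploitation. They proposed the IE-OSP policy and analyzed its probability of converging to the optimal strategy. Their simulations showed regret growing about logarithmically in time. Such growth cannot hold uniformly over channel statistics, because nearly tied strategies force regret of order $\sqrt L$ (Proposition 1).

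The double tradeoff raises a basic question: *how much instantaneous information is needed to replace all the statistical information?* We show that one channel per slot suffices, up to a total loss that does not depend on the length of the session.

We call this observation a *preview*. It supplies information only, so the user still runs an ordinary strategy and pays its full sensing cost. If a preview is worth $\gamma>0$ per slot, a conventional learning bound gives regret at most $C\sqrt L-\gamma L\le C^2/(4\gamma)$. However, $\gamma$ can be arbitrarily small or zero. Our bounds hold uniformly over all statistics.

The contributions are as follows. The first three assume independent channels, i.i.d. slots and rewards in $[0,1]$.

1. **Bounded regret for every finite-state problem.** If each channel has $d$ states and $m$ channels are observed per slot, the regret is $O(N^3d/m)$ for any known reward function (Theorem 1). No monotonicity or gap is needed, and the number of strategies does not enter. The previews follow a fixed cycle, and the current decision uses only one bit of the preview.
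2. **A matching lower bound.** For $N\ge16$, $d\ge3$ and $L\ge N^4d/m$, some problem in this class forces regret $\Omega(N^3d/m)$ (Theorem 3).
3. **Arbitrary fading.** For s-SPA with $\beta>0$, the regret is $O(N^2/\beta)$ for all rate distributions on $[0,1]$, when the user chooses which channel to preview (Theorem 2).
4. **Necessity.** Theorem 1 fails without the preview, and it fails without independence (Proposition 1).

Section II reviews related work, and Section III gives the model. Section IV presents the policies, and Section V analyzes them. Section VI proves the lower bounds, and Section VII concludes.

## II. RELATED WORK

*Learning sequential strategies.* Sensing orders under known statistics were studied in [2], and learning was added in [1]. Regret of order $\sqrt L$, up to logarithms, is now known for optimal stopping, Pandora's box and monotone stochastic optimization [3]–[5]. Harada, Kawase and Sumita [6] removed monotonicity. They obtain $\tilde O(\sqrt{NdL})$ for general probing problems with independent $d$-valued inputs, and prove a lower bound that matches up to logarithms even under full feedback. Thus no amount of observation after the decision gives bounded regret.

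*Learning with hints.* The closest work is by Bhaskara *et al.* [7]. They obtain bounded regret in online linear optimization when an oracle says which of two actions will do better in the current round. They also obtain $O(N^2)$ regret against the best single arm by probing three arms. Guan [8] sharpened the latter result to $\Theta(N)$ with two probes.

These hints compare the realized rewards of complete actions. Comparing two s-SPA strategies in that way can involve twice as many channels as a strategy senses, and comparing two general strategies can involve all $N$. Our preview reads one input, which usually determines the reward of neither strategy. We borrow two ideas from this line of work: letting the hint choose between two independently perturbed optimizers [7], and allowing a fixed relative error so that the remaining estimation errors are summable [7], [8].

Merlis [9] studies reinforcement learning with lookahead, where the main benchmark also has lookahead. Our comparison is closer in spirit to that of Bulow and Klemperer [10], in which one extra bidder replaces knowledge of a distribution.

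## III. SYSTEM MODEL AND PROBLEM FORMULATION

In each slot the channel states form a vector $X=(X_1,\dots,X_N)$. Its law $P=P_1\otimes\dots\otimes P_N$ is unknown, and different slots are independent. A *slot problem* consists of a strategy set $\Pi$ and a known reward function $r(\pi,X)\in[0,1]$. With perfect statistics the user earns

$$V=\max_{\pi\in\Pi}\mathbb E\,r(\pi,X).$$

### A. Two Classes of Slot Problems

*1) s-SPA.* Here $X_i\in[0,1]$ is the normalized rate of channel $i$, with $X_i=0$ if it is busy. Let $0<\beta<1$ and $1\le K\le\min\{N,1/\beta\}$. The user senses at most $K$ distinct channels in turn, without recall. Accessing channel $i$ at step $k$ ends the search and earns $(1-k\beta)X_i$. By backward induction, an optimal strategy follows a fixed list and accesses as soon as the immediate reward is at least the continuation value.

*2) Finite-state problems.* Here $X_i\in\{1,\dots,d\}$ with $d\ge2$, the set $\Pi$ is finite, and $r$ is arbitrary. This class includes s-SPA with $d$ rate levels. It also includes variants with recall, unequal sensing times or access to several channels.

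### B. Preview and Regret

Fix $m\in\{1,\dots,N\}$. In each slot the user does the following.

1. It chooses one channel and sees its current state at no cost.
2. It chooses a strategy $\pi\in\Pi$ and earns $r(\pi,X)$.
3. It sees the states of $m-1$ further channels of its choice, and then its reward.

Our policies learn only from these $m$ channel states. In particular, when $m=1$ they learn from the previews alone. The regret after $L$ slots is

$$\rho(L)=LV-\mathbb E\sum_{j=1}^L r(\pi_j,X(j)).\tag{1}$$

The policies assume exact offline optimization for a given product law, with ties broken by a fixed rule. Neither needs to know $L$.

## IV. ONLINE ACCESS POLICIES

### A. Two-Draw Sampling for Finite-State Problems

Two-Draw Sampling (TDS) draws two models, as in Thompson sampling [11], and optimizes each. It then leans toward the model that gives more weight to the previewed state.

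Time is divided into frames of $N$ slots, numbered $f=0,1,\dots$. In slot $i$ of a frame, TDS previews channel $i$ and records channels $i,\dots,i+m-1$ modulo $N$. Frame $f$ therefore starts with $n=fm$ samples of every channel. Strategies in frame $0$ are arbitrary. Each later frame runs as follows.

1. Draw $\tau$ uniformly from $[(n-m)/6,\;n/6]$.
2. For each channel $i$, draw three independent Poisson($\tau$) lengths, and take consecutive disjoint blocks of these lengths from its samples. Let $Z_{ix},Z'_{ix},Z''_{ix}$ count state $x$ in the three blocks. If some channel has too few samples, use arbitrary strategies in this frame.
3. Draw independent unit-scale variables $Y_{ix}\sim\mathrm{Gamma}(Z_{ix}+\frac12)$ and $Y'_{ix}\sim\mathrm{Gamma}(Z'_{ix}+\frac12)$.
4. Let $\pi$ be optimal for the product law with marginals proportional to $(Y_{ix})_x$. Define $\pi'$ from $Y'$ in the same way.
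5. In slot $i$, if the preview shows $x$, use $\pi$ with probability $(1+T_{ix})/2$ and $\pi'$ otherwise, where

$$T_{ix}=\operatorname{clip}_{[-1,1]}\left(N\,\frac{\sqrt{Y_{ix}}-\sqrt{Y'_{ix}}}{\sqrt{Z''_{ix}+1}}\right).\tag{2}$$

The random number for step 5 can be drawn in advance. The current decision then depends only on whether $X_i$ lies in a known set, which is one bit.

### B. Preview with Fallback for s-SPA

Preview with Fallback (PF) needs only $m=1$. Divide all rewards by $1-\beta$, so that step $k$ has weight $w_k=(1-k\beta)/(1-\beta)$. Then

$$w_1=1,\qquad w_{k-1}\ge(1+\beta)w_k\quad(2\le k\le K).\tag{3}$$

Let $\mu_i=\mathbb EX_i$ and $\nu_i(t)=\mathbb E\max\{X_i,t\}$. Let $W_i$ be the optimal value of steps $2,\dots,K$ without channel $i$, with $W_i=0$ if $K=1$. Thus $V=\max_i\nu_i(W_i)$.

Hats denote the same quantities under the product of the empirical laws. Let $\sigma_i$ be the backward-induction strategy attaining $\hat W_i$. Put

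$$\varepsilon=\beta/1200,\qquad t_i=(1+2\varepsilon)\hat W_i,\qquad z_{ij}=\begin{cases}(1+\beta/2)t_i,&j=i,\\ \hat\mu_j,&j\ne i,\end{cases}$$

and let $\hat A_i=\hat\nu_i(t_i)$ and $\hat B_{ij}=\hat\nu_i(z_{ij})$.

A frame has $2N$ slots, and frame $n$ starts with $n$ samples per channel. Strategies in frame $0$ are arbitrary. Estimates are updated only between frames.

- **Sampling slots.** In the first $N$ slots, preview and record each channel once. Let $a$ maximize $\hat A_a$. Sense $a$, access it if $X_a\ge t_a$, and otherwise continue with $\sigma_a$.
- **Exploiting slots.** Let $(i,j)$ maximize $\hat B_{ij}+\hat A_i+\hat A_j$. In each of the other $N$ slots, preview $i$. If $X_i\ge z_{ij}$, sense and access $i$ at step 1. Otherwise, if $j\ne i$, sense and access $j$ at step 1. If $j=i$, run $\sigma_i$ one step early, with unchanged acceptance sets.

## V. REGRET ANALYSIS

Both proofs use the elementary inequality

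$$(|y|-c)_+\le \frac{y^4}{9c^3}\qquad(c>0).\tag{4}$$

### A. Finite-State Problems

**Theorem 1.** *For every finite-state slot problem, every product law $P$ and every $L$, TDS satisfies*

$$\rho(L)\le(15N+2020)\,\frac{N^2d}{m}.$$

With about $\tau$ samples, the estimation error has terms of order $\tau^{-1/2}$, $\tau^{-1}$, $\tau^{-3/2}$ and so on. The first two are not summable. We show that the preview offsets the first and that the second cancels exactly over time. Write $p_{ix}=P_i(x)$ and $s=(2\tau)^{-1/2}$. Until the proof of the theorem, assume an unlimited supply of samples in step 2.

**Lemma 1.** *For fixed $\tau$, the array $(Y_{ix})$ has the law of $\big(\tau(\sqrt{p_{ix}}+s\xi_{ix})^2\big)$, where the $\xi_{ix}$ are independent standard normal variables.*

*Proof:* This is the classical Poisson mixture form of the noncentral chi-square law. The counts $Z_{ix}$ are independent Poisson variables with means $\lambda=\tau p_{ix}$. For $v\ge0$,

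$$\mathbb Ee^{-vY_{ix}}=\mathbb E(1+v)^{-Z_{ix}-1/2}=(1+v)^{-1/2}e^{-\lambda v/(1+v)}.$$

This is also the Laplace transform of $(\sqrt\lambda+\xi_{ix}/\sqrt2)^2$. ∎

For each strategy define the polynomial

$$\Psi_\pi(z)=\sum_{x_1,\dots,x_N}r(\pi,x_1,\dots,x_N)\prod_i\big(\sqrt{p_{ix_i}}+z\xi_{ix_i}\big)^2=\sum_k a_k(\pi)z^k.$$

Let $\varphi_{\pi,i}(x)$ be the expected reward of $\pi$ when $X_i$ is fixed at $x$. Then

$$a_0(\pi)=\mathbb E\,r(\pi,X),\qquad a_1(\pi)=2\sum_{i,x}\sqrt{p_{ix}}\,\xi_{ix}\,\varphi_{\pi,i}(x).\tag{5}$$

The normalization in step 4 does not depend on the strategy. Hence the first strategy of TDS is a maximizer $\pi_\tau$ of $\Psi_\pi(s)$. Define

$$g(\tau)=a_0(\pi_\tau)+\tfrac s2\,a_1(\pi_\tau).$$

Let $\bar r(\tau)$ be the expected reward per slot in a frame with parameter $\tau$. The next lemma shows that the preview earns the second term of $g$, up to a bounded total error.

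**Lemma 2.** $\displaystyle\int_0^\infty\big|\bar r(\tau)-\mathbb Eg(\tau)\big|\,d\tau\le\tfrac52N^2d.$

*Proof:* Represent $Y,Y'$ by independent arrays $\xi,\xi'$. Averaging over the slots of the frame gives

$$\bar r(\tau)=\mathbb Ea_0(\pi)+\frac1{2N}\sum_{i,x}p_{ix}\,\mathbb E\big[T_{ix}\big(\varphi_{\pi,i}(x)-\varphi_{\pi',i}(x)\big)\big].\tag{6}$$

States with $p_{ix}=0$ contribute to neither (5) nor (6). For the others, put

$$T^*_{ix}=Ns(\xi_{ix}-\xi'_{ix})/\sqrt{p_{ix}}.$$

Since $\xi$ is independent of $\pi'$ and $\xi'$ is independent of $\pi$, replacing $T$ by $T^*$ in (6) gives exactly $\mathbb Eg(\tau)$.

Fix $(i,x)$ and write

$$\lambda=\tau p_{ix},\quad G=\sqrt\lambda+\xi_{ix}/\sqrt2,\quad G'=\sqrt\lambda+\xi'_{ix}/\sqrt2,\quad C=(Z''_{ix}+1)^{-1/2}.$$

Then $T_{ix}=\operatorname{clip}\big(NC(|G|-|G'|)\big)$ and $T^*_{ix}=N(G-G')/\sqrt\lambda$. The difference $G-G'$ is standard normal, and $C$ is independent of $(\xi,\xi')$. The quantity

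$$h(\lambda)=\mathbb E\,\big|\mathbb E[T_{ix}\mid\xi,\xi']-T^*_{ix}\big|$$

depends only on $\lambda$ and $N$. Both strategies are functions of $(\xi,\xi')$, and $|\varphi_{\pi,i}-\varphi_{\pi',i}|\le1$. Therefore

$$|\bar r(\tau)-\mathbb Eg(\tau)|\le\frac1{2N}\sum_{i,x}p_{ix}\,h(\tau p_{ix}).\tag{7}$$

We always have $h(\lambda)\le1+N/\sqrt\lambda$, so $\int_0^{N^2}h\le3N^2$.

For larger $\lambda$, recall that a Poisson($\lambda$) variable $Z$ satisfies $\mathbb E\frac1{Z+1}\le\lambda^{-1}$ and $\mathbb E\frac1{(Z+1)(Z+2)}\le\lambda^{-2}$. With Jensen's inequality these give

$$(\lambda+1)^{-1/2}\le\mathbb EC\le\lambda^{-1/2},\qquad \mathbb EC^4\le2\lambda^{-2}.$$

We pass from $\mathbb E[T_{ix}\mid\xi,\xi']$ to $T^*_{ix}$ in three steps.

- Removing the clip costs at most $N^4\,\mathbb EC^4\,\mathbb E(G-G')^4/9\le2N^4/(3\lambda^2)$, by (4).
- Removing the absolute values costs at most $4N\,\mathbb EC\,\mathbb E(-G)_+\le N/(3\lambda^2)$, since (4) gives $\mathbb E(-G)_+\le1/(12\lambda^{3/2})$.
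- Replacing $\mathbb EC$ by $\lambda^{-1/2}$ costs at most $N/(2\lambda^{3/2})$.

Thus $\int_{N^2}^\infty h\le\frac23N^2+\frac1{3N}+1\le2N^2$. After the substitution $\lambda=\tau p_{ix}$, each of the at most $Nd$ summands in (7) integrates to at most $5N^2$. ∎

The following lemma is a continuous form of the be-the-leader argument [12]. Its key feature is that the quadratic coefficient of $\Psi_\pi$ drops out.

**Lemma 3.** *For every $\tau_1>0$,* $\displaystyle\int_0^{\tau_1}\big(V-\mathbb Eg(\tau)\big)\,d\tau\le224N(d+1).$

*Proof:* The integral depends only on the law of $g(\tau)$ for each separate $\tau$. We may therefore use the same array $\xi$ for all $\tau$. Fix it, and set

$$S=\sum_{i,x}\sqrt{p_{ix}}\,\xi_{ix},\qquad R^2=S^2+\sum_{i,x}\xi_{ix}^2,\qquad\tau_0=32R^2.$$

For complex $z$ with $|z|\le1/(4R)$, the inequality $1+y\le e^y$ gives

$$|\Psi_\pi(z)|\le\prod_i\sum_x\big|\sqrt{p_{ix}}+z\xi_{ix}\big|^2\le\exp\big(2S\operatorname{Re}z+|z|^2R^2\big)\le e^{9/16}<2.$$

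By Cauchy's estimate, $|a_k(\pi)|\le2(4R)^k$ for all $\pi$ and $k$.

Since $ds/d\tau=-s/(2\tau)$, every fixed $\pi$ satisfies

$$\frac d{d\tau}\big[\tau\Psi_\pi(s)\big]=\sum_k\Big(1-\frac k2\Big)a_k(\pi)s^k.\tag{8}$$

The term $k=2$ vanishes. Put $u=4Rs=\frac12\sqrt{\tau_0/\tau}$. For $\tau\ge\tau_0$, the terms with $k\ge3$ have total absolute value at most

$$\sum_{k\ge3}(k-2)u^k=\frac{u^3}{(1-u)^2}\le\frac12\Big(\frac{\tau_0}\tau\Big)^{3/2}.\tag{9}$$

Let $\pi^*$ be optimal for $P$, and define

$$g^*(\tau)=V+\tfrac s2a_1(\pi^*),\qquad J(\tau)=\tau\Big(\max_\pi\Psi_\pi(s)-\Psi_{\pi^*}(s)\Big)\ge0.$$

The function $J$ is a maximum of finitely many smooth functions, so it is locally Lipschitz. Wherever it is differentiable, its derivative equals that of every maximizing branch. By (8) and (9), for almost every $\tau\ge\tau_0$,

$$g^*(\tau)-g(\tau)\le-J'(\tau)+(\tau_0/\tau)^{3/2}.$$

Also $J(\tau_0)\le2\tau_0$, because $0\le\Psi_\pi(s)\le2$ there. If $\tau_1>\tau_0$, it follows that $\int_{\tau_0}^{\tau_1}(g^*-g)\le4\tau_0$.

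For all $\tau$, the bound on $a_1$ gives $|g^*-g|\le1+\sqrt{\tau_0/\tau}$. This integrates to $3\tau_0$ on $(0,\tau_0]$. Hence in every case

$$\int_0^{\tau_1}(g^*-g)\,d\tau\le7\tau_0=224R^2.$$

The same pointwise bound justifies exchanging expectation and integral. Finally, $\mathbb Eg^*(\tau)=V$ by (5), and $\mathbb ER^2=N+Nd$. ∎

*Proof of Theorem 1:* Frame $0$ and the last incomplete frame together cost at most $2N$.

In frame $f$, each channel needs a Poisson number of samples with mean $3\tau\le n/2$. By the Chernoff bound, this number exceeds $n$ with probability at most $e^{-n(\ln2-1/2)}\le e^{-n/6}$. Shortages therefore cost at most

$$N^2\sum_{f\ge1}e^{-fm/6}\le6N^2/m.$$

The ranges of $\tau$ in the complete frames tile an interval $[0,\tau_1]$, and each has length $m/6$. Lemmas 2 and 3 give

$$\rho(L)\le2N+\frac{6N^2}m+\frac{6N}m\Big(224N(d+1)+\frac52N^2d\Big).$$

The stated bound follows from $d\ge2$ and $m\le N$. ∎

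### B. s-SPA with Arbitrary Fading

The bound of Theorem 1 grows with the number of states. For s-SPA, a positive sensing cost lets us remove this dependence.

**Theorem 2.** *For s-SPA with $0<\beta<1$, arbitrary independent rate laws on $[0,1]$ and every $L$, PF satisfies*

$$\rho(L)\le10^5N^2/\beta.$$

Let $F_i$ be the distribution function of $X_i$. We measure the error in a frame by $\omega=\sum_i\omega_i$, where

$$\omega_i=\int_0^1\Big(|\hat F_i(x)-F_i(x)|-\varepsilon\min\{F_i(x),1-F_i(x)\}\Big)_+dx.$$

Lemmas 4 and 5 hold for every realization of the stored samples. Let $U_i$ be the true value of $\sigma_i$ on steps $2,\dots,K$.

**Lemma 4.** $t_i\ge W_i-2\omega$ *and* $U_i\ge(1-3\varepsilon)t_i-\omega$.

*Proof:* Let $\mathbb E_1,\mathbb E_2$ denote the true and empirical expectations, in either order. Integrating tails shows that, for $w\in[0,1]$ and $v\ge0$,

$$\mathbb E_2(wX_l-v)_+\ge(1-\varepsilon)\,\mathbb E_1(wX_l-v)_+-\omega_l.\tag{10}$$

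Take a backward-induction strategy that is optimal under $\mathbb E_1$ on steps $2,\dots,K$ without channel $i$. Let $v_k$ and $u_k$ be its values from step $k$ under $\mathbb E_1$ and $\mathbb E_2$, with $v_{K+1}=u_{K+1}=0$. If it senses channel $l$ at step $k$, then

$$v_k=\mathbb E_1(w_kX_l-v_{k+1})_++v_{k+1},$$

$$u_k\ge\mathbb E_2(w_kX_l-v_{k+1})_++\min\{v_{k+1},u_{k+1}\}.$$

Induction with (10) gives $u_2\ge(1-\varepsilon)v_2-\omega$, since each channel appears at most once. The two orders of the expectations yield

$$\hat W_i\ge(1-\varepsilon)W_i-\omega,\qquad U_i\ge(1-\varepsilon)\hat W_i-\omega.$$

Substituting $t_i=(1+2\varepsilon)\hat W_i$ proves the lemma. ∎

**Lemma 5.** *In any frame $n\ge1$, a sampling slot and an exploiting slot have total expected reward at least $2V-26\omega$.*

*Proof:* Put $A_i=\nu_i(t_i)$, and let $b$ maximize $A_i$. Write

$$\Delta_i=A_b-A_i,\qquad D_{ij}=\Delta_i+\Delta_j,\qquad q_i=\Pr[X_i<t_i].$$

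Each $\nu_i$ is nondecreasing and 1-Lipschitz, so Lemma 4 gives $A_b\ge V-2\omega$.

Let $B_{ii}=\nu_i(z_{ii})$, and let $B_{ij}=\nu_i(\mu_j)$ for $j\ne i$. We measure the gain available from a preview by

$$\Lambda=\max_{i,j}\,(B_{ij}-A_b-2D_{ij}).$$

The pair $(b,b)$ shows that $\Lambda\ge0$. Set $H_i=(\Lambda+2\Delta_i)/\beta$ and $H_{ij}=(\Lambda+2D_{ij})/\beta$.

*1) A small gain forces small fluctuations.* We have

$$\tfrac\beta2\,q_it_i\le B_{ii}-A_i\le\Lambda+5\Delta_i.$$

Since $A_i-\mu_i=\mathbb E(t_i-X_i)_+$, it follows that

$$A_i-\mu_i\le q_it_i\le5H_i,\qquad A_b-\mu_i\le6H_i,\qquad B_{ij}-\mu_i\le7H_{ij}.\tag{11}$$

Let $M_k=\mathbb E|X_k-\mu_k|$, so that $\nu_k(\mu_k)=\mu_k+M_k/2$. For $i\ne b$ and $\{k,l\}=\{i,b\}$,

$$A_b+H_i\ge B_{kl}\ge\min\{\mu_i,\mu_b\}+M_k/2\ge A_b-6H_i+M_k/2.$$

Hence

$$M_i\le14H_i\quad\text{and}\quad M_b\le14H_i\qquad(i\ne b).\tag{12}$$

*2) The estimates are accurate up to a common shift.* Let $\eta_i=\hat\mu_i-\mu_i$. Since $\int\min\{F_i,1-F_i\}\le M_i$, we have $|\eta_i|\le\varepsilon M_i+\omega_i$. By (12),

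$$|\eta_i-\eta_b|\le28\varepsilon H_i+\omega\ \ \text{for all }i,\qquad|\eta_j|\le14\varepsilon H_{ij}+\omega\ \ \text{for }j\ne i.\tag{13}$$

The identity $\nu_i(t)-\mu_i=\int_0^tF_i$ gives, for all $t\ge0$,

$$|\hat\nu_i(t)-\nu_i(t)-\eta_i|\le\varepsilon(\nu_i(t)-\mu_i)+\omega.$$

Combine this with (11), (13) and the Lipschitz property of $\hat\nu_i$. We obtain

$$|\hat A_i-A_i-\eta_b|\le33\varepsilon H_i+2\omega,\qquad|\hat B_{ij}-B_{ij}-\eta_b|\le50\varepsilon H_{ij}+3\omega.\tag{14}$$

*3) A sampling slot loses little.* Since $\hat A_a\ge\hat A_b$, (14) gives $\Delta_a\le66\varepsilon H_a+4\omega$. Together with $1200\,\varepsilon H_a=\Lambda+2\Delta_a$, this yields $\varepsilon H_a\le(\Lambda+8\omega)/1068$. By Lemma 4 and (11), the expected reward is

$$A_a-q_a(t_a-U_a)\ge A_b-81\varepsilon H_a-5\omega\ge A_b-0.1\Lambda-6\omega.\tag{15}$$

*4) An exploiting slot recovers the loss.* The chosen pair maximizes

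$$S_{ij}=\hat B_{ij}+\hat A_i+\hat A_j-3A_b-3\eta_b.$$

By (14),

$$|S_{ij}-(B_{ij}-A_b-D_{ij})|\le116\varepsilon H_{ij}+7\omega\le0.1\Lambda+0.2D_{ij}+7\omega.$$

A pair attaining $\Lambda$ therefore has $S_{ij}\ge0.9\Lambda-7\omega$. So does the chosen pair, which consequently satisfies

$$B_{ij}\ge A_b+0.8(\Lambda+D_{ij})-14\omega.$$

If $j=i$, then by (3) and Lemma 4 the fallback is worth at least $(1+\beta)U_i\ge z_{ii}-2\omega$. The slot then earns at least $B_{ii}-2\omega$. If $j\ne i$, using the threshold $\hat\mu_j$ in place of $\mu_j$ loses at most $|\eta_j|$. By (13), in either case the slot earns at least

$$B_{ij}-14\varepsilon H_{ij}-2\omega\ge A_b+0.7\Lambda-16\omega.\tag{16}$$

Add (15) and (16), and use $\Lambda\ge0$ and $A_b\ge V-2\omega$. ∎

*Proof of Theorem 2:* Fix $i$ and $x$. Let $p=\min\{F_i(x),1-F_i(x)\}$, and let $E_n=|\hat F_i(x)-F_i(x)|$ after $n$ samples. If $p=0$, then $E_n=0$ almost surely.

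Otherwise put $n_0=1/(\varepsilon^2p)$. The binomial moments give $\mathbb EE_n\le\sqrt{p/n}$ for all $n$, and $\mathbb EE_n^4\le4p^2/n^2$ for $n>n_0$. By (4),

$$\sum_{n\ge1}\mathbb E(E_n-\varepsilon p)_+\le2\sqrt{pn_0}+\frac4{9\varepsilon^3p}\cdot\frac2{n_0}\le\frac3\varepsilon.$$

Thus the sum of $\mathbb E\omega$ over all frames $n\ge1$ is at most $3N/\varepsilon$. Frame $0$ and the last incomplete frame cost at most $4N$. By Lemma 5, the regret in normalized units is at most

$$4N+78N^2/\varepsilon\le10^5N^2/\beta.$$

Restoring the factor $1-\beta$ preserves the bound. ∎

## VI. PERFORMANCE LIMITS

### A. Optimality of Theorem 1

**Theorem 3.** *Let $N\ge16$, $d\ge3$ and $1\le m\le N$. There is a finite-state slot problem such that, for every $L\ge N^4d/m$ and every policy with one preview per slot, some product law gives*

$$\rho(L)\ge\frac{N^3d}{30000\,m}.$$

We use the sign-prediction family of [6] and Assouad's method. The additional steps are to account for the preview and for the limited observations.

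*Proof:* Let $D=\lfloor(d-1)/2\rfloor\ge d/4$. A channel is either inactive or shows a pair $(a,y)\in\{1,\dots,D\}\times\{\pm1\}$. A strategy is an array $\hat\zeta\in\{\pm1\}^{N\times D}$. It earns $1$ if exactly one channel $i$ is active and its pair satisfies $y=\hat\zeta_{ia}$. Otherwise it earns $0$.

Set $\delta=8/N\le\frac12$ and $\alpha=N^4D/(2560\,mL)\le1$. Draw a hidden sign array $\zeta$ uniformly, and let

$$P_i(a,y)=\frac{\alpha\,(1+\delta y\zeta_{ia})}{2ND}.$$

Each channel is active with probability $\alpha/N$. With $\kappa=(1-\alpha/N)^{N-1}\ge1/e$, we have $V=\kappa\alpha(1+\delta)/2$.

*1) Information.* We bound the Kullback–Leibler divergence caused by flipping one sign, summed over all $ND$ signs. We use

$$\mathrm{kl}\Big(\frac{1+\delta}2,\frac{1-\delta}2\Big)\le4\delta^2\qquad(0\le\delta\le\tfrac12).\tag{17}$$

Each observed channel contributes at most $4\alpha\delta^2/N$.

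Given the observed channels, the reward carries information only if they are all inactive and $u=N-m\ge1$. Put $c=(\alpha/N)(1-\alpha/N)^{u-1}$. The reward is then Bernoulli with mean in $[uc/4,\,3/4]$. Each of the $uD$ relevant signs changes this mean by $c\delta/D$. Since $\mathrm{kl}(q,q')\le(q-q')^2/(q'(1-q'))$, the reward contributes at most $16c\delta^2/D\le16\alpha\delta^2/N$.

By the chain rule, the divergence between histories, averaged over $\zeta$ and the flipped sign, is at most

$$\frac{L}{ND}\cdot\frac{20m\alpha\delta^2}N=\frac12.$$

By the Pinsker and Jensen inequalities, the average total variation distance is at most $\frac12$. Hence every sign array $\hat\zeta$ computed from a history satisfies

$$\frac1{ND}\sum_{i,a}\mathbb E[\zeta_{ia}\hat\zeta_{ia}]\le\frac12.\tag{18}$$

*2) Reward.* In a given slot, let $\hat\zeta$ be the strategy that the user would choose after an inactive preview. It depends only on the earlier history and the user's random numbers.

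The previewed channel is the only active one with probability $\kappa\alpha/N$. Bound the reward by $1$ on this event. All other positive rewards are earned by $\hat\zeta$. By (18), the expected reward is at most

$$\kappa\alpha\Big(\frac1N+\frac12+\frac\delta4\Big).$$

The loss per slot is therefore at least $\kappa\alpha(\delta/4-1/N)=\kappa\alpha/N$. The regret averaged over $\zeta$ is at least $\kappa N^3D/(2560\,m)$, which proves the claim. ∎

### B. Role of the Preview and of Independence

**Proposition 1.** *Suppose that all channel states are revealed after each slot, and fix any $L$.*

1. *Without a preview, every policy for s-SPA with $N=K=2$ and $\beta\le\frac12$ has $\rho(L)\ge\beta\sqrt L/16$ on some pair of independent on/off channels.*
2. *If dependent channels are allowed and $N\ge2$, there is a binary slot problem in which every policy has $\rho(L)\ge\sqrt L/16$ under some joint law, even with $N-1$ previews per slot.*

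*Proof:* Let $\delta=1/(4\sqrt L)$.

For part 1, take unit rates and idle probabilities $(1\pm\delta)/2$, in an unknown order. Sensing the worse channel first loses at least $\beta\delta$.

For part 2, give $x\in\{\pm1\}^N$ probability $2^{-N}(1\pm\delta\prod_ix_i)$, with an unknown sign. The reward is $1$ for guessing $\prod_iX_i$ correctly. Under either sign, the previews are uniform and independent of this product. Guessing the less likely value loses $\delta$.

In both parts, (17) bounds the divergence between the two hypotheses over $L$ slots by $8\delta^2L=\frac12$. By Pinsker's inequality, the user makes the worse choice with average probability at least $\frac14$ in every slot. ∎

### C. Discussion

*1) Cost of the preview.* The preview is free, and the benchmark does not have it. The theorems do not assert bounded regret against a benchmark that also previews, or when the preview uses up transmission time.

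*2) Tightness.* Theorems 1 and 3 determine the worst-case order over finite-state problems in the range of Theorem 3. It is $\Theta(N^2d)$ for $m=N$ and $\Theta(N^3d)$ for $m=1$. The hard problem is not an s-SPA instance, and we do not claim that the dependence on $N$ and $\beta$ in Theorem 2 is optimal. The constants have not been optimized.

*3) Computation.* TDS solves two offline problems per frame, and PF solves $N$. For s-SPA, each can be solved by enumerating at most $N^K$ lists. Lemma 3 uses exact optimality and does not cover approximate solvers.

## VII. CONCLUSION

We compared the two kinds of knowledge used in sequential channel access. For independent channels, one free preview per slot compensates for not knowing any of the statistics, at a total cost that is bounded in time. This holds for every finite-state slot problem, with a bound of optimal worst-case order, and for s-SPA with positive sensing cost under every bounded fading law.

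Two questions remain open. One is the optimal dependence on $N$ for s-SPA when ordinary sensing outcomes are also used for learning. The other is whether an analogue of Theorem 1 holds with approximate offline optimization.
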